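# Window Regret for Games in Hadamard Spaces: Fast Dimension-Free Uncoupled Learning Cannot Be Strongly Adaptive

Claude

*Autonomous unpublished manuscript*

**Abstract—**We study repeated convex games on bounded subsets of Hadamard spaces, with Lipschitz costs, Lipschitz coupling and no monotonicity. Each player observes only its own loss functions. In Euclidean spaces two dimension-free guarantees can be attained separately: polylogarithmic regret over $T$ rounds of self-play, and regret $\tilde O(\sqrt{|I|})$ on every time window $I$. We prove that they cannot be combined. For every uncoupled dynamics, even with shared randomness, there is a five-player game of dimension polynomial in $T$ in which one of them fails by a polynomial factor. On such games the worst-case regret on a window is $\Omega(T^{1/12})$, and it is at least $T^{1/3-o(1)}$ if the total regret is $T^{o(1)}$. We also give a multi-step proximal algorithm for a fixed number of players who know $T$ and the constants of the game. Its regret on every window is $\tilde O(T^{1/5})$ in any Hadamard space, independently of dimension and curvature. The upper and lower exponents do not match.

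**Keywords—**Hadamard space; Nash equilibrium problem; uncoupled dynamics; strongly adaptive regret; proximal algorithm; lower bound

## I. INTRODUCTION

Vedel, Semenov and Golubeva [1] carried Popov's method [2] over to equilibrium problems in Hadamard spaces [3]. Their last example is the Nash equilibrium problem. There the method splits into separate rules, one per player, and each rule uses only that player's losses. Their convergence theorem needs a pseudo-monotone bifunction, which a general game does not have. Without this assumption the natural measure of success is each player's regret. Related implicit methods on Hadamard manifolds are analysed in [4].

For optimistic methods in linear spaces, Syrgkanis et al. [5] obtained individual regret $O(T^{1/4})$ over $T$ rounds. Polylogarithmic bounds followed for finite games [6] and for convex games [7, 8]. Bounds independent of $T$ are now known for finite games [9–11]. The authors of [10] ask whether such bounds extend to broader classes of games and to stronger notions of regret.

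Small total regret allows a player to do badly for a long time, provided it did well earlier. The usual remedy is to bound the regret on every time window $I$ [12, 13]. In Euclidean spaces the *strongly adaptive* bound $O(\sqrt{|I|\log T})$ can be attained against arbitrary Lipschitz convex losses, independently of the dimension [14]. In self-play, the argument of [5] applied to the two-step method with constant step of order $T^{-1/4}$ gives $O(T^{1/4})$ on every window. We know of no better dimension-free bound and of no superconstant lower bound valid for all dynamics. The negative result of [15], which is related in spirit, concerns the last iterates of a particular class of algorithms.

In this paper we show that fast self-play and adaptivity are incompatible in high dimension. Let $R$, $W$ and $A\sqrt{|I|}$ bound, respectively, the total regret, the regret on all windows, and the regret on each window $I$, where $R,W,A\ge1$.

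- **Lower bounds (Theorem 2).** Suppose that each player observes only its own loss functions. On five-player Euclidean games with Lipschitz coupling and dimension polynomial in $T$, every dynamics has
$$R^9W^3=\Omega(T),\qquad R^{48}A^{22}=\Omega(T).$$
- **Upper bound (Theorem 1).** For a fixed number of players on bounded convex subsets of Hadamard spaces, with known horizon and Lipschitz constants, every pair $R\le W\le T$ with $R^3W^2\ge T$ is attained up to a factor $O(\log^2T)$.

Several ingredients are borrowed. The algorithm solves an implicit step by inner iterations, as in [16, 17], and slows down a player who is ahead, as in [8]. The lower bound uses chains of hidden coordinates [18, 19] and the standard random-sign argument of online learning [20]. The new elements are the delayed replay of solved profiles and the way in which the players of the hard games force one another to move.

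## II. PRELIMINARIES AND AUXILIARIES

A Hadamard space is a complete geodesic metric space $(X,d)$ in which every function $\frac12d^2(x,\cdot)$ is 1-strongly convex along geodesics [3]. Euclidean spaces are examples. We write $\operatorname{Lip}f$ for the Lipschitz constant of $f$.

Let $C\subseteq X$ be closed and convex, let $f:C\to\mathbb R$ be convex and Lipschitz, and let $x\in C$, $\sigma>0$. The function $f+\frac\sigma2d^2(x,\cdot)$ has a unique minimizer $z=P_\sigma(f,x)$ on $C$, and [3, Section 2.2]
$$f(z)-f(u)\le\tfrac\sigma2\big(d^2(x,u)-d^2(z,u)-d^2(x,z)\big)\quad\forall u\in C.\tag{1}$$

**Lemma 1.** Let $z=P_\sigma(f,x)$, and let $g$ be another convex Lipschitz function on $C$. Then
$$f(z)-f(u)\le\sigma\, d(x,z)\,d(z,u)\quad\forall u\in C,\tag{2}$$
$$d(z,P_\sigma(g,x))\le\operatorname{Lip}(f-g)/\sigma,\qquad d(z,x)\le\operatorname{Lip}f/\sigma.\tag{3}$$

*Proof.* Inequality (2) follows from (1) and the triangle inequality. Put $z'=P_\sigma(g,x)$. Adding (1) for $f$ at $u=z'$ and for $g$ at $u=z$ gives $\sigma d^2(z,z')\le(f-g)(z')-(f-g)(z)$. This proves the first part of (3). The second part is the case $g=0$. ∎

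## III. NASH EQUILIBRIUM PROBLEM IN HADAMARD SPACES

Player $i\in\{1,\dots,N\}$ has a nonempty closed convex set $C_i$ in a Hadamard space and a cost $H_i(x_i,x^i)$, where $x^i$ denotes the strategies of the other players. Profiles carry the metric $d^2=\sum_id_i^2$. We call the game *$K$-regular* if for all $i$ and all profiles $x,z$:

B1) $\operatorname{diam}C_i\le K$;

B2) $H_i(\cdot,x^i)$ is convex and $K$-Lipschitz;

B3) $\operatorname{Lip}\big(H_i(\cdot,x^i)-H_i(\cdot,z^i)\big)\le K\,d(x,z)$.

Condition B3) implies the Lipschitz-type condition of [1] for the bifunction $\sum_i(H_i(y_i,x^i)-H_i(x))$. In Euclidean spaces it holds whenever the gradients $\nabla_iH_i$ are $K$-Lipschitz. No monotonicity is assumed.

In round $t=1,\dots,T$ the players choose a profile $y_t$, and player $i$ then observes the whole function $H_i(\cdot,y_t^i)$.

**Definition 1.** A dynamics is *uncoupled* if the strategy of each player in each round is a measurable function of its own earlier observations and of a common random seed. The rules may depend on $i$, $N$, $K$, $T$ and all the strategy sets.

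A *window* is a set $I\subseteq\{1,\dots,T\}$ of consecutive rounds. Put
$$\operatorname{Reg}_i(I)=\sup_{u\in C_i}\sum_{t\in I}\big(H_i(y_t)-H_i(u,y_t^i)\big),$$
$$\operatorname{Reg}_i=\operatorname{Reg}_i(\{1,\dots,T\}),\quad \operatorname{Win}_i=\max_I\operatorname{Reg}_i(I),\quad \operatorname{Ada}_i=\max_I\frac{\operatorname{Reg}_i(I)}{\sqrt{|I|}},$$
where the maxima are over nonempty windows. The empirical distribution of play on $I$ is a coarse correlated equilibrium up to the error $\max_i\operatorname{Reg}_i(I)/|I|$.

### A. Multi-Step Proximal Algorithm

Let $T\ge2$ and $1\le R\le W\le T$. Put
$$J=\lceil\log_2T\rceil+1,\quad M=18J\lceil R\rceil,\quad\sigma=16K\sqrt N,\quad\theta_j=2^{-j}K.$$
The algorithm makes $\lfloor T/(J+M)\rfloor$ *steps*. They are divided into consecutive *blocks* of $\lceil W^2\rceil$ steps, of which the last may be shorter. All players follow the same schedule, and we omit the player's index.

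**Algorithm 1.** Choose $x_1\in C_i$. At the first step $k$ of every block set $\sigma_k=\sigma$.

1. *Probing.* Put $y_k^1=x_k$. For $j=1,\dots,J$ play $y_k^j$, observe the loss $f_k^j$, and compute
$$F_k^j=\frac{f_k^1+\dots+f_k^j+(J+M-j)f_k^j}{J+M},\qquad z_k^j=P_{\sigma_k}(F_k^j,x_k),$$
$$y_k^{j+1}=\begin{cases}z_k^j,&d(x_k,z_k^j)>\theta_j,\\ x_k,&\text{otherwise.}\end{cases}$$
2. *Update.* Put $F_k=F_k^J$, $x_{k+1}=z_k^J$ and $r_k=d(x_k,x_{k+1})$. If the block is not finished, go to step $k+1$ with
$$\sigma_{k+1}=\min\Big\{W\sigma,\ \sigma_k\Big(1+\frac{r_k^2}{2K^2}\Big)\Big\}.$$
3. *Replay.* At the end of a block, make $M$ passes through its points $y_k^J$, playing them in their original order.

Fewer than $J+M$ rounds remain after the last block. They are played arbitrarily.

### B. The Regret of the Algorithm

In this subsection the game is $K$-regular, all players use Algorithm 1, and $\lesssim$ hides factors depending only on $K$ and $N$. Let $s_k^2$ be the sum of $r_k^2$ over the players, and put
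$$e_k^j=f_k^j(y_k^j)-f_k^j(x_{k+1}).$$
The thresholds $\theta_j$ make a player's probing moves comparable with its own final move.

**Lemma 2.** For $1\le j\le J$,
$$d(y_k^j,x_{k+1})\le r_k,\qquad d(y_k^J,x_{k+1})\le3K/T.\tag{4}$$
Moreover, for $k\ge2$,
$$e_k^j\le\sigma_kr_k^2+\sigma_{k-1}r_{k-1}r_k+2K(s_k+s_{k-1})r_k.\tag{5}$$

*Proof.* Let $\mu_j$ be the maximum of $d(y_k^{j+1},y_k^j)$ over the players. The difference $F_k^{j+1}-F_k^j$ equals $f_k^{j+1}-f_k^j$ times a number in $[0,1]$. Hence B3) and (3) give $d(z_k^{j+1},z_k^j)\le\mu_j/16$. Since $d(y_k^{j+1},z_k^j)\le\theta_j$, we have
$$\mu_{j+1}\le\theta_{j+1}+\mu_j/16+\theta_j.$$
As $\mu_1\le2\theta_1$, induction gives $\mu_j\le4\theta_j$. Therefore $d(z_k^j,x_{k+1})\le\theta_j/2$.

If $d(x_k,z_k^j)>\theta_j$, then $r_k\ge\theta_j/2\ge d(y_k^{j+1},x_{k+1})$. Otherwise $y_k^{j+1}=x_k$. Also $d(y_k^J,x_{k+1})\le\frac32\theta_{J-1}\le3K/T$. This proves (4).

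By (4), the profiles played in step $k$ lie within $2s_k$ of each other, and within $2s_k+s_{k-1}$ of those played in step $k-1$. If $y_k^j=z_k^{j-1}$, then (1) gives
$$F_k^{j-1}(y_k^j)-F_k^{j-1}(x_{k+1})\le\sigma_kr_k^2/2.$$
If $y_k^j=x_k$, then (2) gives
$$F_{k-1}(x_k)-F_{k-1}(x_{k+1})\le\sigma_{k-1}r_{k-1}r_k.$$
In either case, replacing the function by $f_k^j$ costs at most $2K(s_k+s_{k-1})r_k$, by B3) and (4). ∎

**Lemma 3.** For steps $a\le b$ of one block and $u\in C_i$,
$$\sum_{k=a}^b\big(F_k(x_{k+1})-F_k(u)\big)\le\frac{\sigma_a}2d^2(x_a,u)-\frac\sigma2d^2(x_{b+1},u)-\frac14\sum_{k=a}^b\sigma_kr_k^2.\tag{6}$$
The sums over any block satisfy
$$\sum s_k^2\lesssim J,\qquad\sum s_k\lesssim W\sqrt J.\tag{7}$$

*Proof.* Within a block we have $\sigma_k\ge\sigma$ and
$$0\le(\sigma_{k+1}-\sigma_k)K^2\le\sigma_kr_k^2/2.\tag{8}$$
Summing (1) and using B1) and (8) gives (6).

Consider the steps of the block with $\sigma_k<W\sigma$. The product of the factors $1+r_k^2/(2K^2)$ over all but the last of them is at most $W$. These steps therefore contribute at most $4K^2\ln W+K^2$ to $\sum r_k^2$. Each remaining step has $r_k\le K/(W\sigma)$ by (3), and there are at most $2W^2$ of them. Summing over the players gives the first part of (7). The second follows by the Cauchy–Schwarz inequality. ∎

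**Theorem 1.** Let $T\ge2$, $1\le R\le W\le T$ and $R^3W^2\ge T$. If all $N$ players of a $K$-regular game use Algorithm 1, then for every $i$
$$\operatorname{Reg}_i\lesssim R\log^2T,\qquad\operatorname{Win}_i\lesssim W\log^2T.$$
In particular, $R=W=T^{1/5}$ gives $\operatorname{Win}_i\lesssim T^{1/5}\log^2T$, and $R=1$, $W=\sqrt T$ gives $\operatorname{Reg}_i\lesssim\log^2T$.

*Proof.* First consider a window made of complete blocks. All sums below run over its steps. Put $\Gamma=\sum\sigma_kr_k^2$. A replay of step $k$ reproduces the loss $f_k^J$, so the regret against $u$ equals
$$\sum_k\Big[(J+M)\big(F_k(x_{k+1})-F_k(u)\big)+\sum_{j=1}^Je_k^j+Me_k^J\Big].$$
By (6), the first terms sum to at most $(J+M)\sigma K^2/2-M\Gamma/4$. By (4), the last terms sum to at most $3K^2$.

For the first step of the window we use $e_k^j\le K^2$. For the other steps we use (5) and
$$2\sigma_{k-1}r_{k-1}r_k\le\sigma_{k-1}r_{k-1}^2+\sigma_{k-1}r_k^2.$$
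Inside a block, $\sigma_{k-1}\le\sigma_k$. At the first step of a block, $\sigma_{k-1}r_k^2\le\sigma_kr_k^2+(\sigma_{k-1}-\sigma)K^2$. By (8), the last term is at most half of the preceding block's contribution to $\Gamma$. Thus the terms $\sigma_{k-1}r_{k-1}r_k$ sum to at most $5\Gamma/4$, and
$$\sum_k\sum_je_k^j\le JK^2+\tfrac94J\Gamma+2KJ\sum{}'(s_k+s_{k-1})r_k,$$
where $\sum'$ omits the first step. We have $\frac94J\le M/8$. Young's inequality bounds the last term by $M\Gamma/8+O(J^2/M)\sum s_k^2$, so the terms containing $\Gamma$ cancel. There are at most $1+T/(MW^2)$ blocks. By (7), the regret on the window is
$$\lesssim M+\frac{J^3}M\Big(1+\frac T{MW^2}\Big)\lesssim J^2R.$$
The final arbitrary rounds add at most $K^2(J+M)$. This proves the bound on $\operatorname{Reg}_i$.

A general window also meets at most two blocks partially. For a probing round, (4) and B3) give
$$f_k^j(y_k^j)-f_k^j(u)\le F_k(x_{k+1})-F_k(u)+(K+2K^2)s_k.$$
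By (6) and (7), consecutive probing rounds of one block have regret $\lesssim J^{3/2}W$. Here the at most two incomplete steps cost $O(J)$.

For a replay round, $\operatorname{Lip}(f_k^J-F_k)\le2KJs_k/M$, so
$$f_k^J(y_k^J)-f_k^J(u)\le F_k(x_{k+1})-F_k(u)+\frac{2K^2Js_k}M+\frac{3K^2}T.$$
Over at most $M$ passes the last two terms sum to $O(J^{3/2}W)$. By (6), the differences $F_k(x_{k+1})-F_k(u)$ sum to at most $\sigma K^2/2$ on a complete pass. They sum to at most $W\sigma K^2/2$ on an incomplete pass, of which there are at most two. A partial block therefore costs $\lesssim M+J^{3/2}W\lesssim J^2W$. ∎

### C. Examples

We now build hard five-player games from three components. A *clock* must advance steadily, or it has large total regret. Its progress sends short pulses to a *relay*, which must answer them by moving in new directions, or it has large window regret. A *watcher* is charged for every fast move in a new direction.

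All strategy sets will be polytopes in Euclidean unit balls, determined by numerical parameters alone. All costs will be affine in the player's own strategy. Costs that are not specified are zero.

Fix $R\ge1$ and a positive nondecreasing function $\psi$, and put $\Lambda_i=\max_I\operatorname{Reg}_i(I)/\psi(|I|)\ge0$. Throughout this subsection we assume that an uncoupled dynamics satisfies
$$\mathbb E\operatorname{Reg}_i\le R,\qquad\mathbb E\Lambda_i\le1\tag{9}$$
for all $i$ and all such 3-regular games on these sets. Then (9) also holds when the game is drawn at random, independently of the seed.

We draw the components one after another, and the costs of a component never involve later players. By Definition 1, *the trajectory of the players already constructed does not depend on the costs given to later players.*

**Definition 2.** A *system of pulses* with parameters $(m,r,\ell,L)$ and density $\gamma\in(0,1]$ consists of 1-Lipschitz functions $\varphi_1,\dots,\varphi_m$ of the strategies of the constructed players. They take values in $[0,r]$, and at most one is positive at any point. We require a random set $G$ of indices, with $\mathbb E|G|\ge\gamma m$, such that each $j\in G$ has a window $I_j$ with
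$$|I_j|\le L,\qquad\varphi_j(y_t)=0\ \text{ for }t<\min I_j,\qquad\sum_{t\in I_j}\varphi_j(y_t)\ge r\ell.$$

**Definition 3.** A *system of climbs* with parameters $(U,h,L)$, $0<h\le1$, and density $\gamma\in(0,1]$ consists of functions $a_1,\dots,a_U$ with values in $[0,1]$. The functions $ha_v$ are distinct coordinates of the strategies of the constructed players, and $\sum_vh^2a_v^2\le1$. We require a random set $G$ with $\mathbb E|G|\ge\gamma U$ such that each $v\in G$ has a window of length at most $L$ with two properties: $a_v(y_t)\le1/2$ before the window, and $a_v(y_t)>3/4$ at some round in it.

In both definitions the functions are determined by the random choices made in constructing the costs. The set $G$ and the windows may also depend on the seed.

The first two components use the same kind of strategies. There are $n$ probability vectors $p_1,\dots,p_n$ on a finite set. One player chooses $(p_k/\sqrt n)_{k\text{ odd}}$ and another chooses $(p_k/\sqrt n)_{k\text{ even}}$. For $n=1$ only one player is needed. We write $k\sim i$ if player $i$ chooses $p_k$.

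**Example 1 (clock).** Let $m,\ell,Q$ be positive integers and $n=3\ell m$. Players 1 and 2 choose probability vectors on $\{1,\dots,Q\}$. Draw independent uniform *labels* $\pi_1,\dots,\pi_n$ from this set. Put $a_k=p_k(\pi_k)$, with $a_k=1$ for $k\le0$, and
$$\bar a_k=\frac1\ell\sum_{s=0}^{\ell-1}a_{k-2s},\qquad w_k=\big(\min\{a_{k-1},\bar a_{k-1}\}-\tfrac34\big)_+,\qquad H_i=\frac1n\sum_{k\sim i}w_k(1-a_k).$$
For $k\sim i$, the coefficient $w_k$ depends only on the other player. The gradient $\nabla_iH_i$ has entries $-w_k/\sqrt n$, so its norm is at most $1/4$. Averaging does not increase the Euclidean norm, so this gradient is $\sqrt2$-Lipschitz. We say that $\pi_k$ is *exposed* in a round if $w_k>0$ in that round.

**Example 2 (relay).** Take a system of pulses $(m,r,\ell,L)$ and an integer $n\ge1$ with $r\sqrt n\le1$. Put
$$q=\lceil64L/\ell\rceil,\qquad V=\lceil m/q\rceil.$$
Divide the pulses into $V$ groups of size $q$, adding zero functions if necessary. Independently for each group $g$, select one of its pulses $j(g)$ uniformly at random.

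The new players choose probability vectors on $\{1,\dots,V\}\times\{1,\dots,Q\}$. Draw independent uniform labels $\pi_{g,k}\in\{1,\dots,Q\}$. Put $a_{g,k}=p_k(g,\pi_{g,k})$, $a_{g,0}=1$, and
$$w_{g,k}=\big(a_{g,k-1}-\max\{\tfrac34,a_{g,k+1},a_{g,k+3},\dots\}\big)_+,$$
$$H_i=\frac1{\sqrt n}\sum_g\varphi_{j(g)}\sum_{k\sim i}w_{g,k}(1-a_{g,k}).$$
Indices above $n$ are omitted. The label $\pi_{g,k}$ is *exposed* in a round if $\varphi_{j(g)}w_{g,k}>0$ in that round.

The number $w_{g,k}$ is the measure of the set of levels $\theta\in[3/4,1)$ for which $k-1$ is the last index of its parity with $a_{g,k-1}>\theta$. It follows that
$$\sum_{k\sim i}w_{g,k}\le\frac14,\qquad\qquad a_{g,n}\le\frac34\ \Longrightarrow\ \sum_{k=1}^nw_{g,k}(1-a_{g,k})\ge\frac1{32}.\tag{10}$$
For the implication, let $k-1$ be the last index of either parity with $a_{g,k-1}>\theta$. Then $k\le n$ and $1-a_{g,k}\ge1-\theta$. Integration over $\theta$ gives $1/32$.

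The map $(a_{g,k})_k\mapsto(w_{g,k})_k$ is continuous and piecewise affine. On each piece, every nonzero output is a difference of two inputs or constants, and every input occurs at most twice. Hence the map is 2-Lipschitz. The vector $(\varphi_{j(g)})_g$ is $\sqrt2$-Lipschitz. Thus $\nabla_iH_i$, whose entries are $-\varphi_{j(g)}w_{g,k}$, has norm at most $1/4$ and Lipschitz constant at most $\sqrt2/4+2r\sqrt n<3$.

In both examples, a *guess* occurs if some $a_k$, or $a_{g,k}$, with $k\ge1$ exceeds $1/2$ in a round although its label was not exposed in any earlier round.

**Lemma 4.** If a component has $p$ labels, the probability of a guess is at most $pT/Q$.

*Proof.* Consider a modified run in which the coefficients $w$ of each round are computed after replacing by zero every $a$ whose label has not yet been exposed. In this run a label has no influence on the strategies up to and including the round of its first exposure. A probability vector has at most one entry above $1/2$. So each label is guessed in each round with probability at most $1/Q$.

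If no guess occurs in the modified run, it coincides with the true run, by induction on the round. Indeed, in Example 2 the coefficients depend only on the numbers $\max\{3/4,a_{g,k}\}$. In Example 1 the labels exposed so far form an initial segment $\pi_1,\dots,\pi_s$. The coefficients $w_k$ with $k\le s+1$ involve only these labels, and the other coefficients vanish in both runs. ∎

**Lemma 5.** If $1536R\ell m\le T$ and $Q\ge4nT$, the clock produces a system of pulses of density $1/4$ with parameters
$$\Big(m,\ \frac1{8\sqrt{3m}},\ \ell,\ \frac{2T}m\Big).$$

*Proof.* Both costs are nonnegative, and each vanishes when its player puts all mass on the labels. Hence $\operatorname{Reg}_i=\sum_tH_i(y_t)$ for $i=1,2$.

Suppose that there is no guess and $\pi_n$ is never exposed. Then every round has a first index $k$ with $a_k<7/8$. For this index $w_k\ge1/8$, so $H_1+H_2\ge1/(64n)$ in every round. By (9), this event has probability at most $128nR/T\le1/4$. By Lemma 4, with probability at least $1/2$ there is no guess and $\pi_n$ is exposed. We work on this event. The rounds $\tau_k$ of first exposure then satisfy $0=:\tau_0<\tau_1<\dots<\tau_n\le T$.

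Define the sets of profiles
$$Y_k=\{a_s\le\tfrac12\ \text{for all }s>k\},\qquad Z_k=Y_k\cap\{\bar a_k\ge\tfrac34\}.$$
The function $\bar a_k$ is $\sqrt{n/\ell}$-Lipschitz, and it is at most $1/2$ on $Y_{k'}$ if $0\le k'\le k-2\ell$. For such $k'$,
$$\operatorname{dist}(Z_k,Y_{k'})\ge\tfrac14\sqrt{\ell/n}=2r,\qquad r=\frac1{8\sqrt{3m}}.$$
Let $S_j$ be the union of the sets $Z_k$ with $3\ell j-\ell\le k<3\ell j$, and put $\varphi_j=(r-\operatorname{dist}(\cdot,S_j))_+$. The set $S_j$ is at distance at least $2r$ from $Y_{3\ell(j-1)}$, which contains $S_1,\dots,S_{j-1}$. So at most one $\varphi_j$ is positive at any point.

Put $I_j=(\tau_{3\ell(j-1)},\tau_{3\ell j}]$. Before this window the profile lies in $Y_{3\ell(j-1)}$, where $\varphi_j=0$. In round $\tau_{k+1}$ it lies in $Z_k$, so $\varphi_j=r$ in at least $\ell$ rounds of $I_j$. The windows are disjoint, so at least half of them have length at most $2T/m$. Their indices form $G$. ∎

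A player could offset its regret on one pulse by gains on repetitions of other pulses. The random selection in Example 2 prevents this, because the earlier players do not know which pulses were selected.

**Lemma 6.** In Example 2, let the pulses have density $\gamma$. Suppose that $q\le m$, $Q\ge16VnT/\gamma$ and
$$r\ell\ge2^{11}\gamma^{-1}\sqrt n\,\psi(L).\tag{11}$$
Then the functions $a_{g,k}$, $1\le k\le n$, form a system of climbs with parameters $(Vn,\ n^{-1/2},\ 2L/n)$ and density $\gamma/16$.

*Proof.* For a group $g$ with $j(g)\in G$, put
$$X_g=\sum_{t\in I_{j(g)}}\ \sum_{g'\ne g}\varphi_{j(g')}(y_t).$$
Conditionally on the seed, the earlier components and $j(g)$, the mean of $X_g$ is at most $rL/q\le r\ell/64$. Call $g$ *clean* if $j(g)\in G$ and $X_g\le r\ell/32$. By Markov's inequality, the expected number of clean groups is at least $\gamma m/(2q)\ge\gamma V/4$.

Suppose that $g$ is clean and $a_{g,n}\le3/4$ throughout $I=I_{j(g)}$. Compare each new player with its strategy that puts all mass on the points $(g,\pi_{g,k})$. By (10), summing over the new players,
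$$\sum_i\operatorname{Reg}_i(I)\ge\frac1{\sqrt n}\Big(\frac{r\ell}{32}-\frac{X_g}2\Big)\ge\frac{r\ell}{64\sqrt n}.$$
By (11), this implies $\sum_i\Lambda_i\ge32/\gamma$. By (9), that event has probability at most $\gamma/16$. A guess also has probability at most $\gamma/16$. After discarding these two events, the expected number of clean groups is still at least $\gamma V/8$. For each remaining clean group, $a_{g,n}$ exceeds $3/4$ during $I_{j(g)}$.

Fix such a group. Let $\tau_0=\min I_{j(g)}$, and let $\tau_k$ be the first round with $a_{g,k}>3/4$. There is no guess, so $a_{g,k}>1/2$ requires an earlier round with $\varphi_{j(g)}>0$ and $a_{g,k-1}>3/4$. Hence
$$\tau_0<\tau_1<\dots<\tau_n\le\max I_{j(g)},$$
and $a_{g,k}\le1/2$ up to round $\tau_{k-1}$. At least half of the windows $(\tau_{k-1},\tau_k]$ have length at most $2L/n$. ∎

**Example 3 (watcher).** Take a system of climbs $(U,h,L)$. Player 5 has the cube $[-P^{-1/2},P^{-1/2}]^P$, where $P\ge3U^2$. For a scale $s\in[1/U,1]$, put
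$$\beta_{v,k}=\big(s/2-|a_v-ks/2|\big)_+,\qquad1\le v\le U,\quad1\le k\le\lceil2/s\rceil.$$
There are $P'\le3U/s\le P$ such functions. Assign to them disjoint sets of $\lfloor P/P'\rfloor$ coordinates, and let $u_{v,k}$ be the normalized indicator vectors of these sets. The maximum of $\langle u_{v,k},\cdot\rangle$ on the cube is
$$\eta=\sqrt{\lfloor P/P'\rfloor/P}\ge\sqrt{s/(6U)}.$$
Draw independent uniform signs $\varepsilon_{v,k}$ and put
$$H_5=h\sum_{v,k}\beta_{v,k}\big(\eta-\varepsilon_{v,k}\langle u_{v,k},x_5\rangle\big).$$
For each $v$, at most two of the $\beta_{v,k}$ are positive at any point, and all vanish at $a_v=0$. So $\nabla_5H_5$ is $\sqrt2$-Lipschitz and has norm at most $\sqrt2$.

Let $\mu_{v,t}=\max_{t'\le t}a_v(y_{t'})$, with $\mu_{v,0}=0$. We call $\Delta_{v,t}=\mu_{v,t}-\mu_{v,t-1}$ the *increments* of climb $v$.

**Lemma 7.** For a system of climbs $(U,h,L)$ of density $\gamma$, put
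$$\delta=\frac1U\Big(\frac{4000R}{\gamma h}\Big)^2.$$
There is a random set $G'\subseteq G$ with $\mathbb E|G'|\ge\gamma U/2$ such that, for each $v\in G'$, the increments of size at least $\delta$ sum to at most $1/64$. In particular,
$$\delta L\ge1/8.\tag{12}$$

*Proof.* Use the watcher at a scale $s\in[\delta,1]$. Every term of $H_5$ is nonnegative, and one point of the cube makes all of them vanish. Thus $\operatorname{Reg}_5=\sum_tH_5(y_t)$.

Suppose that $\Delta_{v,t}\ge s$, and choose $k$ with $|a_v(y_t)-ks/2|\le s/4$. Then $\beta_{v,k}\ge s/4$ in round $t$, while $\beta_{v,k}=0$ in all earlier rounds. The watcher's strategy in round $t$ therefore does not depend on $\varepsilon_{v,k}$. Conditionally on the seed and the earlier components, this term has mean at least $h\eta s/4$.

Let $\nu(s)$ be the number of pairs $(v,t)$ with $\Delta_{v,t}\ge s$. By (9),
$$\mathbb E\nu(s)\le\frac{4R}{h\eta s}\le\frac{10R\sqrt U}{hs^{3/2}}.$$
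The increments do not depend on the watcher's cost, so this holds for all $s\in[\delta,1]$ for the same increments. It is trivial for $s>1$. Consequently
$$\mathbb E\sum_{\Delta_{v,t}\ge\delta}\Delta_{v,t}=\delta\,\mathbb E\nu(\delta)+\int_\delta^\infty\mathbb E\nu(s)\,ds\le\frac{30R}h\sqrt{\frac U\delta}\le\frac{\gamma U}{128}.$$
Markov's inequality gives $G'$. For $v\in G'$, at most $L$ increments lie in its window, and they sum to more than $1/4$. Hence $\delta L\ge1/4-1/64$. ∎

Thus many climbs are slow. A slow climb can be cut into shorter pulses.

**Lemma 8.** Let a relay with $n=1$ produce climbs $(U,1,L)$ of density $\gamma$, and let $\delta$ be as in Lemma 7. For every positive integer $b$ with $32b\delta\le1$, there is a system of pulses of density $\gamma/4$ with parameters
$$\Big(Ub,\ \frac1{8b},\ \frac1{64b\delta},\ \frac{4L}b\Big).$$

*Proof.* Put $r=1/(8b)$, so that $\delta\le r/4$. Divide $[1/2,3/4]$ into $b$ cells of length $2r$. For each climb $v$ and each cell with centre $\alpha$, take the function $(r-|a_v-\alpha|)_+$. The $a_v$ are distinct entries of one probability vector, so at most one of these functions is positive at any point.

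Fix $v\in G'$. Assign to a cell the window $\{t:|\mu_{v,t}-\alpha|<r\}$. The cell's function vanishes before this window. These windows are disjoint and lie in the window of the climb, so at most $b/4$ of them are longer than $4L/b$.

The intervals $(\mu_{v,t-1},\mu_{v,t}]$ cover every cell. Those of length at least $\delta$ have total length at most $1/64$. Hence, in all but at most $b/4$ cells, intervals shorter than $\delta$ cover at least half of $[\alpha-r/2,\alpha+r/2]$. This takes at least $r/(2\delta)$ intervals. In each corresponding round $|a_v(y_t)-\alpha|\le3r/4$, so the round lies in the cell's window and the function is at least $r/4$. Its sum over the window is therefore at least $r^2/(8\delta)=r/(64b\delta)$. At least $b/2$ cells have both required properties. ∎

### D. The Lower Bound

We can now prove the main theorem.

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds for all $R,W,A\ge1$ and all horizons $T$.

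(a) If $R^9W^3\le cT$, there are five polytopes in Euclidean unit balls, of dimension polynomial in $T$, with the following property. For every uncoupled dynamics there is a 3-regular game on them, with costs affine in each player's own strategy, in which some player has
$$\mathbb E\operatorname{Reg}_i>R\quad\text{or}\quad\mathbb E\operatorname{Win}_i>W.$$

(b) If $R^{48}A^{22}\le cT$, the same statement holds with the conclusion
$$\mathbb E\operatorname{Reg}_i>R\quad\text{or}\quad\mathbb E\operatorname{Ada}_i>A.$$

*Proof.* Here $\lesssim$ and $\asymp$ hide absolute constants. All densities below are absolute constants. We choose small constants $c_1$, then $c_2$, and finally $c$. The integers $Q$ and $P$ are taken just large enough for Lemmas 5–7. All parameters, and hence the polytopes, are determined by $T$, $R$ and $W$ or $A$ before the dynamics is given.

(a) Suppose that (9) holds with $\psi\equiv W$. Let players 1 and 2 form a clock with
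$$m=\Big\lfloor c_1\sqrt{T/(RW)}\Big\rfloor,\qquad\ell=\Big\lfloor\frac T{1536Rm}\Big\rfloor.$$
Lemma 5 gives pulses with $r\asymp m^{-1/2}$, $\ell\asymp T/(Rm)$ and $L=2T/m$.

Let players 3 and 4 form a relay with $n=m$. Then $r\sqrt n\le1$ and $q\asymp R$, so $q\le m$ when $c$ is small. Since $r\ell/\sqrt n\asymp T/(Rm^2)$, condition (11) holds when $c_1$ is small. Lemma 6 gives climbs with $h^2U=V\asymp m/R$ and window length at most $4T/m^2$. By (12),
$$\frac mR\lesssim R^2\frac T{m^2}.$$
Substituting $m$ gives $T\lesssim R^9W^3$. This is a contradiction when $c$ is small.

(b) Suppose that (9) holds with $\psi(s)=A\sqrt s$. Let players 1 and 2 form a clock with $m=\lfloor c_1\sqrt T/(AR)\rfloor$ and $\ell=\lfloor T/(1536Rm)\rfloor$. Let player 3 form a relay with $n=1$. Again $q\asymp R$, so $q\le m$ when $c$ is small. We have
$$\frac{r\ell}{\psi(L)}\asymp\frac{\sqrt T}{ARm},$$
so (11) holds when $c_1$ is small. Lemmas 6 and 7 give climbs $(U,1,L_1)$ and a number $\delta$ with
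$$U\asymp\frac{\sqrt T}{AR^2},\qquad L_1\asymp AR\sqrt T,\qquad\delta\asymp\frac{AR^4}{\sqrt T}.$$

Put
$$b=\Big\lfloor c_2\Big(\frac{\sqrt T}{A^5R^9}\Big)^{1/3}\Big\rfloor.$$
For small $c_2$ we have $32b\delta\le32b^3\delta\le1$, and for small $c$ we have $b\ge1$. Lemma 8 gives $Ub$ pulses with
$$r'\asymp1/b,\qquad\ell'\asymp1/(b\delta),\qquad L'\asymp L_1/b.$$

Let player 4 form a relay with $n=1$ for these pulses. Its group size is $q'\asymp L_1\delta\asymp A^2R^5$, which is at most $Ub$ when $c$ is small. Also
$$\Big(\frac{r'\ell'}{\psi(L')}\Big)^2\asymp\frac1{b^3\delta^2A^2L_1}\asymp\frac{\sqrt T}{b^3A^5R^9},$$
so (11) holds when $c_2$ is small. Lemma 6 gives $\asymp Ub/q'$ climbs with $h=1$ and window length $\lesssim L_1/b$.

We apply Lemma 7 a second time, now with player 5 watching player 4. This is permitted because the cost of player 5 does not affect the other trajectories. By (12), $Ub/q'\lesssim R^2L_1/b$, that is, $b\lesssim A^2R^5$. Substituting $b$ gives $\sqrt T\lesssim A^{11}R^{24}$. This is a contradiction when $c$ is small. ∎

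**Corollary 1.** For every uncoupled dynamics, the following hold in the worst case over players and over five-player 3-regular Euclidean games of dimension polynomial in $T$.

1. $\mathbb E\operatorname{Win}_i=\Omega(T^{1/12})$.
2. $\max\{\mathbb E\operatorname{Reg}_i,\mathbb E\operatorname{Ada}_i\}=\Omega(T^{1/70})$.
3. If the dynamics guarantees $\mathbb E\operatorname{Reg}_i\le T^{o(1)}$, then $\mathbb E\operatorname{Win}_i\ge T^{1/3-o(1)}$ and $\mathbb E\operatorname{Ada}_i\ge T^{1/22-o(1)}$.

*Proof.* For the first claim take $R=W$ and use $\operatorname{Reg}_i\le\operatorname{Win}_i$. For the second take $R=A$. For the third take $R=T^{o(1)}$. ∎

Adding players with zero costs extends these statements to every $N\ge5$. Since the dimension is polynomial in $T$, they also exclude bounds that depend polylogarithmically on the dimension.

## IV. CONCLUSIONS

We considered the Nash equilibrium problem of [1] without pseudo-monotonicity, under conditions B1)–B3). For every fixed number $N\ge5$ of players, the best dimension-free window regret of uncoupled dynamics is polynomial in the horizon. It lies between $\Omega(T^{1/12})$ and $O(T^{1/5}\log^2T)$, whereas the total regret can be polylogarithmic. Subpolynomial total regret also rules out the strongly adaptive bound that a single Euclidean learner can attain against an adversary.

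We have not determined the exact exponents. For subpolynomial total regret, the best window exponent lies between $1/3$ and $1/2$. The lower bounds use five players, high dimension, and the fact that a player observes only its own losses. They leave open games with at most four players, games of fixed dimension, and dynamics in which the players can communicate.
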